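# The Trait Absorbs the First Timescale: Tracking Limits of Temporal-Aggregate Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A monitoring benchmark asks how far a long-horizon label departs from an individual's usual level. Existing state ceilings for this task give the individual's stable trait to the predictor. We ask what remains when the trait must be inferred from the same recordings. For labels $T^{-1}\int_0^T g\{Z(t)\}\,dt$ of a Gaussian trait–state process, the loss persists even when the trait is estimated consistently. Under a mild regularity condition, the first Hermite order of the state is lost entirely and all higher orders are unaffected. Thus the state component of a mean label cannot be tracked at all. For occupation labels, individuals at the threshold become the least trackable: complete observation explains less than 21% of their state variance under every integrable nonnegative kernel, and 8.2% under an Ornstein–Uhlenbeck (OU) kernel. Acquisition advice also changes. For OU states we give a condition under which even dispersal is optimal among all nonadaptive protocols. With a hidden trait and a small budget, however, dispersal is arbitrarily inefficient. A single burst at a rate set by the label then attains at least a third of the optimum for every nonlinear label, and at least 97.9% for quadratic labels.

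## Introduction

A patient may spend much of a month in a symptomatic state because the month was unusual, or because this is the patient's normal condition. A monitoring model must tell these explanations apart, often from recordings made during that month alone.

Zhang (2026a) separates the two sources of variation in a Gaussian trait–state model and derives protocol ceilings for each. The state ceiling conditions on the trait. In that analysis, mean labels are governed by the ordinary correlation time, occupation-label state variance peaks at the threshold, and dispersed segments keep adding state information. The conditioning looks harmless, because a long recording estimates the trait consistently. But the estimation error has order $T^{-1/2}$, which is also the size of the state signal.

This paper asks how much within-person change can be tracked when the trait is not supplied. The answer has three parts. First, an *absorption theorem* shows that hiding the trait deletes exactly the first Hermite order from the state ceiling. Second, we derive sharp kernel-free limits on what survives, and show that boundary localization reverses. Third, we bound the value of every allocation of a segment budget under OU dynamics. This gives a regime where dispersal is optimal and a regime where a burst beats it by an unbounded factor.

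## Related Work

The model, the protocol-risk identity, and the use of higher-order correlation times come from Zhang (2026a), building on latent state–trait theory (Steyer, Schmitt, and Eid 1999). Zhang (2026b) studies identification, calibration, and design for the total label. Neither treats the state target with a hidden trait. Our results do not contradict their trait-conditioned formulas.

Several ingredients are classical. Estimating a parameter removes its score direction from an empirical process (Durbin 1973). Asymptotic efficiency of the sample mean goes back to Grenander (1950). Its general form is the theorem of Máté, Nevai, and Totik (1991), with a continuous version by Gubkin (2021); see also Ginovyan (2026). With complete observation, our ceiling at the threshold is one minus the efficiency of the median, a quantity studied under dependence by Gastwirth and Rubin (1975). We claim no novelty for these facts. What we add is the ceiling of arbitrary partial and noisy protocols, its extremal kernels, and its consequences for design.

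Uniform deterministic sampling is optimal for reconstructing an OU path from noiseless samples (Rabi, Moustakides, and Baras 2012), while replication can help under noise (Binois et al. 2019). Small amounts of information can have zero marginal value (Radner and Stiglitz 1984), and measurement bursts are established in psychology (Sliwinski 2008). Zhang (2026a) compares two allocations of a segment budget. Our bounds cover all nonadaptive allocations and all square-integrable labels.

## Temporal-Aggregate Tracking

Let
$$Z(t)=\sqrt\alpha\,M+\sqrt{1-\alpha}\,X(t),\qquad 0<\alpha<1,$$
where $M\sim\mathcal N(0,1)$ is independent of the centered, unit-variance, stationary Gaussian state $X$. Its correlation $\rho$ is continuous and integrable. Put
$$\tau_k=\int_0^\infty\rho(u)^k\,du,\qquad R=\int_{\mathbb R}|\rho(u)|\,du,\qquad f(\omega)=\int_{\mathbb R}\rho(u)e^{-i\omega u}\,du.$$
Positive definiteness gives $\tau_k\ge0$. We assume $f(0)=2\tau_1>0$.

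Let $\phi$ be the standard normal density. For nonconstant $g\in L^2(\phi)$, the state target is
$$\Delta=\frac1T\int_0^Tg\{Z(t)\}\,dt-h_g(M),\qquad h_g(M)=\mathbb E[g\{Z(0)\}\mid M].$$
Expand in probabilists' Hermite polynomials:
$$g(\sqrt\alpha\,m+\sqrt{1-\alpha}\,x)=h_g(m)+\sum_{k\ge1}\frac{\beta_k(m)}{k!}H_k(x).$$
Accordingly $\Delta=\Delta_1+\Delta_{\ge2}$, where $\Delta_1=\beta_1(M)\bar X$ and $\bar X=T^{-1}\int_0^TX$.

Write $b_k(m)=\beta_k(m)^2/k!$ and $b_k=\mathbb E\,b_k(M)$. Let $C_g(r)$ be the covariance of $g$ at two standard normals with correlation $r$. Mehler's identity gives
$$C_{\ge1}(x):=\sum_{k\ge1}b_kx^k=C_g\{\alpha+(1-\alpha)x\}-C_g(\alpha).$$
In particular, $b_1=(1-\alpha)C_g'(\alpha)>0$. Set $C_{\ge2}(x)=C_{\ge1}(x)-b_1x$. By dominated convergence,
$$T\operatorname{Var}\Delta\to A:=2\sum_{k\ge1}b_k\tau_k .$$

A protocol $\pi$ observes a period $[T-L,T]$, with $L=T$ unless stated otherwise. Its output $Y$ is either the complete path on that period or a finite vector
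$$Y_d=\int Z\,d\mu_d+\varepsilon_d .$$
The $\mu_d$ are probability measures on the period, such as snapshots or windows. The errors are independent $\mathcal N(0,\nu_d^2)$ variables. Protocols may depend arbitrarily on $T$. We call them *regular* if either
$$\text{(K)}\quad\int_{\mathbb R}\frac{\log f(\omega)}{1+\omega^2}\,d\omega>-\infty,\qquad\text{or}\qquad\text{(N)}\quad Y\text{ is finite and }\sum_d\nu_d^{-2}\le e^{o(T)}.$$
Krein's condition (K) covers every protocol under OU and Matérn kernels. Condition (N) covers every kernel when the segment budget is subexponential.

The *oracle ceiling* and the *tracking ceiling* are
$$\mathcal I_\pi=\frac{\operatorname{Var}\mathbb E(\Delta\mid Y,M)}{\operatorname{Var}\Delta},\qquad \mathcal J_\pi=\frac{\operatorname{Var}\mathbb E(\Delta\mid Y)}{\operatorname{Var}\Delta}.$$
The second is the largest $R^2$ available to a model whose input is $Y$.

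## Exact Risks as a Common Tool

Let $W_k=T^{-1/2}\int_0^TH_k\{X(t)\}\,dt$. For data $\mathcal G$ jointly Gaussian with $X$, let $q_{\mathcal G}$ be the covariance kernel of $\mathbb E\{X(t)\mid\mathcal G\}$. The protocol-risk identity of Zhang (2026a, Proposition 1) gives
$$\operatorname{Var}\mathbb E(W_k\mid\mathcal G)=\frac{k!}{T}\iint_{[0,T]^2}q_{\mathcal G}(s,t)^k\,ds\,dt. \tag{1}$$
This conditional expectation lies in the $k$th Wiener chaos. Different chaoses are orthogonal, and on each one the $L^2$ and $L^4$ norms are equivalent, with constants depending only on $k$ (Janson 1997).

Write $q_\pi$ for the kernel given $(Y,M)$, and define
$$V_\pi(C)=\frac1T\iint_{[0,T]^2}C\{q_\pi(s,t)\}\,ds\,dt .$$
Then $\mathcal I_\pi=V_\pi(C_{\ge1})/A+o(1)$.

**Proposition 1 (Complete observation).** *Let $Y$ be the complete path and $v=\operatorname{Var}(M\mid Y)$. Then*
$$\mathcal J_{\rm path}=1-\frac{C_g(\alpha)-C_g\{\alpha(1-v)\}}{\operatorname{Var}\Delta}. \tag{2}$$
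*For $\rho(u)=e^{-|u|/\tau}$ and $L=T$, we have $v=2\tau(1-\alpha)/(\alpha T+2\tau)$.*

*Proof.* The path determines the label, so $\operatorname{Var}(\Delta\mid Y)=\operatorname{Var}\{h_g(M)\mid Y\}$. If $g=\sum a_kH_k/k!$, then $h_g=\sum a_k\alpha^{k/2}H_k/k!$. Since $\operatorname{Var}\mathbb E\{H_k(M)\mid Y\}=k!(1-v)^k$, summation gives (2).

For the OU kernel, the weighted average
$$\xi=\frac{\tau X(0)+\tau X(T)+\int_0^TX}{T+2\tau}$$
has covariance $2\tau/(T+2\tau)$ with every $X(t)$, $t\in[0,T]$. This is therefore also its variance, and $(M,\xi)$ is independent of the path increments. Regressing $M$ on the observed variable $\sqrt\alpha M+\sqrt{1-\alpha}\,\xi$ gives $v$. ∎

## Trait–State Absorption

**Lemma 1 (The state average is hidden).** *For regular protocols with $T\le L=O(T)$,*
$$\liminf_{T\to\infty}L\operatorname{Var}(\bar X\mid Y)\ge2\tau_1 .$$

Under (K), this is a form of the classical efficiency of the sample mean. Section S1 proves both cases. Since $T\operatorname{Var}\bar X\to2\tau_1$, the case $L=T$ says that $\mathbb E(W_1\mid Y)\to0$ in $L^2$.

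**Theorem 1 (Absorption of the first order).** *Consider regular protocols on $[0,T]$ as $T\to\infty$, and put*
$$\mathcal J^*=1-\frac{b_1\tau_1}{\sum_{k\ge1}b_k\tau_k}.$$

1. *Every such protocol satisfies $\mathcal J_\pi\le V_\pi(C_{\ge2})/A+o(1)\le\mathcal J^*+o(1)$.*
2. *If $\operatorname{Var}(M\mid Y)\to0$, then*
$$\sqrt T\,\big\|\mathbb E(\Delta\mid Y)-\mathbb E(\Delta_{\ge2}\mid Y,M)\big\|_2\to0,\qquad \mathcal J_\pi=\frac{V_\pi(C_{\ge2})}{A}+o(1). \tag{3}$$
3. *For every kernel, $\lceil T^2\rceil$ evenly spaced snapshots with unit noise variance give $\mathcal J_\pi\to\mathcal J^*$.*

*Proof.* We begin with a kernel inequality. Let $K$ be the operator on $L^2[0,T]$ with kernel $\rho(s-t)$. It has norm at most $R$ and trace $T$. Hence any kernel with $0\preceq h\preceq K$ satisfies $\iint h^2\le R\operatorname{tr}h$.

Suppose $0\preceq q_0\preceq q\preceq K$ and $k\ge2$. Both kernels are bounded by one, so $|q^k-q_0^k|\le k|q-q_0|(|q|+|q_0|)$. Cauchy–Schwarz gives
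$$\frac1T\iint|q^k-q_0^k|\le2kR\sqrt{\frac{\operatorname{tr}(q-q_0)}{T}}. \tag{4}$$

*Part 2.* We show that, in $L^2$,
$$\sqrt T\,\mathbb E(\Delta_1\mid Y)\to0,\qquad \sqrt T\,\{\mathbb E(\Delta_{\ge2}\mid Y,M)-\mathbb E(\Delta_{\ge2}\mid Y)\}\to0. \tag{5}$$
The linear maps $g\mapsto\sqrt T\Delta_1$ and $g\mapsto\sqrt T\Delta_{\ge2}$ have norm at most $\sqrt R$, and conditioning is a contraction. By density we may take $g$ to be a polynomial. Then $\sqrt T\Delta=\sum_k\beta_k(M)W_k/k!$ is a finite sum with polynomial $\beta_k$.

Let $\hat M=\mathbb E(M\mid Y)$. By hypothesis $\|\beta_k(M)-\beta_k(\hat M)\|_4\to0$, while $\|W_k\|_4$ is bounded. Two applications of Hölder's inequality give, in $L^2$,
$$\mathbb E\{\beta_k(M)W_k\mid Y\}=\beta_k(\hat M)\,\mathbb E(W_k\mid Y)+o(1)=\beta_k(M)\,\mathbb E(W_k\mid Y)+o(1).$$
For $k=1$, Lemma 1 shows that $\mathbb E(W_1\mid Y)\to0$ in $L^2$, and hence in $L^4$. This proves the first limit in (5).

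For $k\ge2$, let $q_0$ be the explained kernel given $Y$ alone. Adding $M$ enlarges the observed Gaussian space by at most one dimension. So $q_\pi-q_0$ has rank at most one, and its trace is at most $\|K\|\le R$. By (1) and (4),
$$\|\mathbb E(W_k\mid Y,M)-\mathbb E(W_k\mid Y)\|_2^2=\frac{k!}{T}\iint(q_\pi^k-q_0^k)=O(T^{-1/2}).$$
The difference also vanishes in $L^4$, so we may multiply it by $\beta_k(M)$. This proves (5), and (3) follows from (1).

*Part 1.* To a finite protocol, append the window average over $[0,T]$ with noise variance $1/T$. The complete path needs no enlargement. The enlarged protocol is regular and estimates $M$ consistently, so it satisfies the first limit in (5). By the tower property, so does the original protocol. Also,
$$T\|\mathbb E(\Delta_{\ge2}\mid Y)\|_2^2\le V_\pi(C_{\ge2})\le T\operatorname{Var}\Delta_{\ge2}\to A\mathcal J^*.$$

*Part 3.* The average of all snapshots estimates $\sqrt\alpha M$ consistently. Given $M$, the snapshots within distance $T^{-1/2}$ of $t$ estimate $X(t)$ with mean-square error $o(1)$, uniformly in $t$. Hence $\operatorname{tr}(K-q_\pi)=o(T)$, and (4) gives $T^{-1}\iint q_\pi^k\to2\tau_k$ for $k\ge2$. These terms are bounded by $R$, so we may sum them against $b_k$ and apply part 2. ∎

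The trait error is confounded with one direction of the state. That direction carries all of the first order and a vanishing share of each higher order. For a mean label, $\mathcal J^*=0$.

**Remark (Some regularity is necessary).** If $\rho(u)=e^{-u^2}$, the paths are analytic. A noiseless complete path then determines $Z$ at all times, and hence determines $M$. In that case $\mathcal J_{\rm path}=1$.

**Corollary 1 (What a baseline buys).** *Assume (K), and let $T/L\to\delta\in(0,1]$. Then*
$$\mathcal J_{\rm path}\to1-\delta\,(1-\mathcal J^*).$$
*No adaptive or nonlinear measurement of the same period does better.*

*Proof.* The difference between $\bar X$ and the average of $X$ over the whole period is observable. As a predictor of $\bar X$, it has risk asymptotic to $2\tau_1/L$, so Lemma 1 is sharp. Since $\sqrt\alpha M+\sqrt{1-\alpha}\bar X$ is observed,
$$\alpha v=(1-\alpha)\operatorname{Var}(\bar X\mid Y)\sim2\tau_1(1-\alpha)/L.$$
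The numerator in (2) is therefore asymptotic to $2b_1\tau_1/L$. Any other measurement is a function of the path and independent randomness. ∎

## Kernel-Free Limits and Boundary Reversal

The ceiling $\mathcal J^*$ depends on every correlation time, but it can be bounded without calibrating any of them.

**Theorem 2 (Extremal kernels).** *We have $\tau_k\le s_k\tau_1$ for all $k$, and hence*
$$\mathcal J^*\le1-\frac{b_1}{\sum_{k\ge1}b_ks_k}, \tag{6}$$
*in each of the following classes.*

1. *If $f$ is maximal at zero, as it is whenever $\rho\ge0$, take $s_k=\frac2\pi\int_0^\infty(\sin x/x)^k\,dx$.*
2. *If $\rho$ is log-convex on $[0,\infty)$, as is any mixture of OU kernels, take $s_k=1/k$.*

*For every label, (6) is sharp in the stated class.*

*Proof.* Rogozin (1987) proved that if $k$ independent variables have densities bounded by $D$, then the supremum of the density of their sum is largest when each is uniform on an interval of length $1/D$. Apply this to the density $f/(2\pi)\le\tau_1/\pi$. Its $k$-fold convolution is continuous and equals $\tau_k/\pi$ at zero. By Fourier inversion, the corresponding uniform convolution has maximum $s_k\tau_1/\pi$. This proves the bound in class 1.

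The kernels $e^{-\epsilon|u|}\sin u/u$ have symmetric unimodal spectra, and $\tau_k/\tau_1\to s_k$ as $\epsilon\downarrow0$. This gives sharpness.

Log-convexity and $\rho(0)=1$ give $\rho(u)^k\le\rho(ku)$. Integration proves the bound in class 2, with equality for OU kernels. ∎

Theorem 1 also describes individuals. Let $A(m)$, $B_\pi(m)$, and $\mathcal J^*(m)$ denote $A$, $V_\pi(C_{\ge2})$, and $\mathcal J^*$ computed with $b_k(m)$ in place of $b_k$. Cauchy–Schwarz turns (3) into
$$T\,\mathbb E\big[\{\Delta-\mathbb E(\Delta\mid Y)\}^2\mid M\big]=A(M)-B_\pi(M)+o(1)\quad\text{in }L^1 .$$
Thus $B_\pi(m)$ is the scaled state variance that the Bayes predictor tracks at trait value $m$. The bound (6) holds for $\mathcal J^*(m)$ as well.

For the occupation label $g(z)=\mathbf 1\{z>c\}$, we index individuals by $a=(c-\sqrt\alpha m)/\sqrt{1-\alpha}$. Then $b_1(m)=\phi(a)^2$, and the identity of Plackett (1954) gives
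$$\sum_{k\ge1}b_k(m)x^k=G_a(x):=\int_0^x\frac{e^{-a^2/(1+s)}}{2\pi\sqrt{1-s^2}}\,ds .$$

**Theorem 3 (Boundary reversal).** *For occupation labels:*

1. *The trackable fraction $\mathcal J^*(a)$ strictly increases with $|a|$ and tends to one.*
2. *For every protocol with $q_\pi\not\equiv0$, the tracked variance $B_\pi(a)$ has a strict local minimum at $a=0$.*
3. *In the two classes of Theorem 2, respectively,*
$$\mathcal J^*(0)\le1-\Big\{\frac2\pi\int_0^\infty\arcsin\frac{\sin x}{x}\,dx\Big\}^{-1}\approx0.207,\qquad \mathcal J^*(0)\le1-\frac2{\pi\log2}\approx0.082 .$$

*Proof.* We have
$$\frac{\tau_1}{1-\mathcal J^*(a)}=\int_0^\infty\!\!\int_0^{\rho(u)}\frac{e^{a^2s/(1+s)}}{\sqrt{1-s^2}}\,ds\,du .$$
Where $\rho(u)>0$, the inner integral increases strictly to infinity with $|a|$. Where $\rho(u)<0$, it is negative and decreases in absolute value. Monotone convergence gives part 1.

For part 2, $q_\pi$ is continuous. It never equals $-1$ and is not identically $1$, since either would make $|\rho|$ periodic. We may therefore differentiate $B_\pi$ under the integral, using
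$$\frac{\partial}{\partial(a^2)}\{G_a(x)-\phi(a)^2x\}\Big|_{a=0}=\frac{1-x}{2\pi}\Big(\frac1{\sqrt{1-x^2}}-1\Big).$$
This is nonnegative on $(-1,1]$ and positive for $0<|x|<1$. By continuity, $0<|q_\pi|<1$ on a set of positive area.

Part 3 is (6) with $G_0(x)=\arcsin(x)/(2\pi)$, together with $\int_0^1x^{-1}\arcsin x\,dx=(\pi/2)\log2$. ∎

A similar bound holds for the whole population. When $c=0$,
$$\frac{C_{\ge1}'(x)}{b_1}=(1-x)^{-1/2}\Big(1+\frac{1-\alpha}{1+\alpha}\,x\Big)^{-1/2}. \tag{7}$$
Hence $\sum_kb_k/k=\int_0^1(-\log x)\,C_{\ge1}'(x)\,dx\le(4-4\log2)\,b_1$. So $\mathcal J^*<0.186$ for every trait share and every log-convex kernel.

## Task-Dependent Sampling Rates

Take $\rho(u)=e^{-|u|}$, so that time is measured in correlation times. A protocol places $N$ segments in $[0,T]$. Each is a snapshot or window with noise variance $\sigma_\varepsilon^2$, and repeats are allowed. Define the segment precision and the budget rate by
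$$\theta=\frac{1-\alpha}{\sigma_\varepsilon^2},\qquad\bar\lambda=\frac{N\theta}{T}.$$
A *burst of rate* $\lambda\ge\bar\lambda$ takes snapshots at $t_d=(d-\frac12)\theta/\lambda$ and ignores the rest of the horizon. Even dispersal is the case $\lambda=\bar\lambda$.

Let $C$ be a power series with nonnegative coefficients, $C(0)=0$, and $0<C(1)<\infty$. The choice $C_{\ge1}$ gives the oracle problem, and $C_{\ge2}$ gives the tracking problem. With $x=\sqrt{1+2\lambda}$, define
$$p_x(u)=e^{-u}-\frac{e^{-xu}}x,\qquad\Psi_u(\lambda)=C\{p_x(u)\},$$
$$F(\lambda)=2\int_0^\infty\Psi_u(\lambda)\,du,\qquad\eta=\sup_{\lambda>0}\frac{F(\lambda)}\lambda .$$

**Theorem 4 (Equal segment budget).**

1. *As $T\to\infty$ and $\theta\to0$ with $\bar\lambda$ fixed, a burst of rate $\lambda$ has $V_\pi(C)\to\bar\lambda F(\lambda)/\lambda$ and $\operatorname{Var}(M\mid Y)\to0$.*
2. *If $\Psi_0$ lies below its tangent at $\bar\lambda$ on $[0,\infty)$, every protocol has $V_\pi(C)\le F(\bar\lambda)$.*
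3. *Every protocol has $V_\pi(C)\le3\eta\bar\lambda$. For $C(x)=x^2$, the factor $3$ improves to $2025/1984<1.021$.*

*Parts 2 and 3 hold for all $T$ and $\theta$.*

The upper bounds rest on comparing an arbitrary schedule with stationary ones, one lag at a time. Put $S_u(x)=(x-1)u+\log x$, so that $p_x(u)=e^{-u}(1-e^{-S_u(x)})$.

**Lemma 2 (Lagwise comparison).** *Consider snapshots with arbitrary precisions summing to $\bar\lambda T$, and define $q_\pi$ on all of $\mathbb R^2$. There are functions $\kappa(s)\ge1$ and $S(s,u)\ge0$ such that*
$$\int_{\mathbb R}\frac{\kappa(s)^2-1}2\,ds\le\bar\lambda T,\qquad q_\pi(s,s+u)=e^{-u}\{1-e^{-S(s,u)}\}\quad(u\ge0).$$
*Moreover, for every convex nondecreasing $\psi$ on $[0,\infty)$ with $\psi(0)=0$,*
$$\int_{\mathbb R}\psi\{S(s,u)\}\,ds\le\int_{\mathbb R}\psi[S_u\{\kappa(s)\}]\,ds. \tag{8}$$

*Proof.* Let $\Lambda=\sum_d\theta_d\delta_{t_d}$ be the precision measure, and let $P(s,t)=e^{-|s-t|}-q_\pi(s,t)$. Gaussian conditioning gives
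$$P(s,t)=e^{-|s-t|}-\int e^{-|s-r|}P(r,t)\,\Lambda(dr).$$
So $P(\cdot,t)$ is the decaying solution of $(1+2\Lambda-\partial_s^2)P=2\delta_t$.

Let $y_\pm$ solve $y''=(1+2\Lambda)y$, with $y_+=e^t$ to the left of all snapshots and $y_-=e^{-t}$ to their right. Put $\kappa_\pm=\pm y_\pm'/y_\pm$ and $\kappa=(\kappa_++\kappa_-)/2$. Then
$$d\kappa_+=(1-\kappa_+^2)\,dt+2\,d\Lambda. \tag{9}$$
Hence $\kappa_+\ge1$, and $\kappa_+\to1$ at both ends of the line. Integrating (9) gives $\int(\kappa_+^2-1)=2\bar\lambda T$. The same holds for $\kappa_-$, and convexity gives the bound on $\kappa$.

The Wronskian is $2\kappa y_+y_-$. For $s\le t$, the Green function $P(s,t)$ is $2y_+(s)y_-(t)$ divided by this constant. This yields the representation of Davies and Harrell (1987):
$$P(s,t)=\{\kappa(s)\kappa(t)\}^{-1/2}\exp\Big(-\int_s^t\kappa\Big).$$
We may therefore take
$$S(s,u)=\int_s^{s+u}(\kappa-1)+\tfrac12\log\kappa(s)+\tfrac12\log\kappa(s+u).$$
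For any $x\ge1$,
$$\{S(s,u)-S_u(x)\}_+\le\int_s^{s+u}(\kappa-x)_++\tfrac12\log_+\frac{\kappa(s)}x+\tfrac12\log_+\frac{\kappa(s+u)}x .$$
The right side integrates over $s$ to
$$\int\{u(\kappa-x)_++\log_+(\kappa/x)\}=\int\{S_u(\kappa)-S_u(x)\}_+ .$$
Every admissible $\psi$ is a positive mixture of the functions $\{\,\cdot-S_u(x)\}_+$, which proves (8). ∎

*Proof of Theorem 4.* For the upper bounds it suffices to treat snapshots with arbitrary precisions. A segment with finitely many weights $w_j$ is the weighted average of snapshots with precisions $\theta w_j$. Observing these separately can only increase $V_\pi(C)$, by (1). General windows follow by weak approximation, under which $q_\pi$ converges uniformly.

We prove part 2 here, and parts 1 and 3 in Section S2. The map $\lambda\mapsto S_u(\sqrt{1+2\lambda})$ is a concave increasing bijection of $[0,\infty)$. Applying (8) to its inverse gives rates $\lambda_u(s)\ge0$ with
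$$C\{q_\pi(s,s+u)\}=\Psi_u\{\lambda_u(s)\},\qquad\int_{\mathbb R}\lambda_u(s)\,ds\le\bar\lambda T. \tag{10}$$

Next we show that $\Psi_u$ is a concave increasing function of $\Psi_0$. Put $z=1-1/x$ and $\chi(z)=p_x(u)$. Then $\chi(0)=0$, and $\chi'(z)=(1+xu)e^{-xu}$ is nonincreasing with values in $(0,1]$. Hence $z\chi'(z)\le\chi(z)\le z$.

The function $e(z)=zC''(z)/C'(z)$ is nonnegative and nondecreasing, because $y\mapsto\log C'(e^y)$ is convex and nondecreasing. Therefore
$$z\frac d{dz}\log\frac{C'\{\chi(z)\}}{C'(z)}=e\{\chi(z)\}\,\frac{z\chi'(z)}{\chi(z)}-e(z)\le0 .$$
So $\Psi_u'/\Psi_0'=\chi'(z)\,C'\{\chi(z)\}/C'(z)$ is positive and nonincreasing, as claimed.

It follows that every $\Psi_u$ lies below its tangent at $\bar\lambda$ when $\Psi_0$ does. By (10),
$$\frac1T\int_0^TC\{q_\pi(s,s+u)\}\,ds\le\Psi_u(\bar\lambda).$$
Since $C(q_\pi)\ge0$, integrating over $u\ge0$ and doubling gives $V_\pi(C)\le F(\bar\lambda)$. ∎

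**Corollary 2 (Hiding the trait changes the best protocol).** *In the limit of Theorem 4(1):*

1. *For the zero-threshold occupation label, even dispersal maximizes the oracle ceiling at every budget.*
2. *For every occupation label, even dispersal maximizes the tracking ceiling at all sufficiently large budgets.*
3. *Every nonaffine $g$ has a rate $\lambda_g>0$ below which even dispersal does not maximize the tracking ceiling. Its efficiency is $O(\bar\lambda)$ as $\bar\lambda\to0$. For $\bar\lambda\le\lambda_g$, one burst of rate $\lambda_g$ attains at least a third of the optimum, and at least 97.9% when $g$ is quadratic.*

*Proof.* Theorem 1 converts Theorem 4 into statements about $\mathcal J_\pi$. With $z=1-1/x$, we have $\Psi_0'(\lambda)=(1-z)^3C'(z)$. In part 1 this is decreasing by (7), so $\Psi_0$ is concave.

In part 2, $\Psi_0'=(1-z)^{5/2}r(z)-b_1(1-z)^3$, where $r$ is smooth and positive at $z=1$. Thus $\Psi_0$ is concave beyond some $\lambda_0$, and $\lambda\Psi_0'(\lambda)\to0$. The intercept of its tangent tends to $\Psi_0(\infty)>\Psi_0(\lambda_0)$. So the tangent condition eventually holds.

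In part 3, $p_x(u)\le\lambda(1+u)e^{-u}$ and $C_{\ge2}(z)\le C_{\ge2}(1)z^2$. Hence $F(\lambda)=O(\lambda^2)$. Since $F$ is also positive, continuous, and bounded, $F(\lambda)/\lambda$ has a smallest maximizer $\lambda_g>0$. The burst of that rate attains $\eta\bar\lambda$, while dispersal attains $F(\bar\lambda)$. Theorem 4(3) completes the proof. ∎

For a quadratic label, $\lambda_g\approx0.61$, and the tangent condition holds from $\bar\lambda=(1+\sqrt5)/4\approx0.81$ onward.

## Implications for ML Benchmarks

A state-tracking score should be compared with $\mathcal J_\pi$ unless the trait is among the model's inputs. Consider the OU occupation scenario tabulated by Zhang (2026a), with $\alpha=0.35$ and $c=0$. For complete noiseless observation, Eq. (2) gives:

| Horizon $T/\tau$ | 10 | 40 | $\infty$ |
|---|---|---|---|
| Oracle ceiling | 1 | 1 | 1 |
| Tracking ceiling | 0.40 | 0.23 | 0.13 |

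A within-person $R^2$ of 0.2 at $T/\tau=40$ is therefore close to the limit of every model and every protocol confined to the horizon.

Raising that limit requires time outside the horizon. By Corollary 1, a baseline of fixed length is asymptotically worthless. A baseline as long as the horizon restores half of the absorbed variance, and restoring 90% takes nine horizons.

## Limitations and Conclusion

The analysis assumes a stationary Gaussian state with integrable correlation and an additive trait. Its target is the departure from an individual's long-run level, which differs from a contrast between two observed periods. The constant 0.207 is sharp for spectra peaked at zero, but we do not claim sharpness for nonnegative kernels. The design results concern OU states and nonadaptive schedules, and attainment is proved in the limit of many weak segments. Where the tangent condition fails, we bound the optimum but do not determine it.

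Within this model, the cost of a hidden trait has an exact description. Recordings made inside the horizon attribute the state's time average to the trait, and only the higher Hermite orders remain as evidence of change. Those orders determine how much can be tracked, in which individuals, and at what sampling rate.

## References

- Binois, M., Huang, J., Gramacy, R. B., and Ludkovski, M. (2019). Replication or exploration? Sequential design for stochastic simulation experiments. *Technometrics* 61.
- Davies, E. B., and Harrell, E. M. (1987). Conformally flat Riemannian metrics, Schrödinger operators, and semiclassical approximation. *J. Differential Equations* 66.
- Durbin, J. (1973). Weak convergence of the sample distribution function when parameters are estimated. *Ann. Statist.* 1.
- Gastwirth, J. L., and Rubin, H. (1975). The behavior of robust estimators on dependent data. *Ann. Statist.* 3.
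- Ginovyan, M. S. (2026). Asymptotic behavior of the variance of the BLUE for the mean of stationary processes. arXiv:2604.17705.
- Grenander, U. (1950). Stochastic processes and statistical inference. *Ark. Mat.* 1.
- Gubkin, P. (2021). Mate–Nevai–Totik theorem for Krein systems. *Integral Equations Operator Theory* 93.
- Janson, S. (1997). *Gaussian Hilbert Spaces.* Cambridge University Press.
- Lubinsky, D. S. (2008). Universality limits in the bulk for arbitrary measures on compact sets. *J. Anal. Math.* 106.
- Máté, A., Nevai, P., and Totik, V. (1991). Szegő's extremum problem on the unit circle. *Ann. of Math.* 134.
- Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika* 41.
- Rabi, M., Moustakides, G. V., and Baras, J. S. (2012). Adaptive sampling for linear state estimation. *SIAM J. Control Optim.* 50.
- Radner, R., and Stiglitz, J. E. (1984). A nonconcavity in the value of information. In *Bayesian Models in Economic Theory.*
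- Rogozin, B. A. (1987). An estimate for the maximum of the convolution of bounded densities. *Theory Probab. Appl.* 32.
- Sliwinski, M. J. (2008). Measurement-burst designs for social health research. *Soc. Personal. Psychol. Compass* 2.
- Steyer, R., Schmitt, M., and Eid, M. (1999). Latent state–trait theory and research in personality and individual differences. *Eur. J. Pers.* 13.
- Zhang, X. (2026a). The label defines the timescale: Trait–state limits of temporal-aggregate learning. arXiv:2608.01587.
- Zhang, X. (2026b). Counterfactual evaluation of temporal observation protocols. arXiv:2608.22221.

---

# Technical Supplement

## S1. Proof of Lemma 1

Write the best predictor of $\bar X$ as $\sum_dc_dY_d/\sqrt{1-\alpha}$. For the complete path, use a finite combination of snapshots whose risk is within $T^{-2}$ of the optimum. Let $\zeta$ be the uniform probability measure on $[0,T]$ minus $\sum_dc_d\mu_d$. The risk equals
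$$\operatorname{Var}\int X\,d\zeta+\frac\alpha{1-\alpha}\Big(\sum_dc_d\Big)^2+\frac1{1-\alpha}\sum_dc_d^2\nu_d^2 ,$$
and it is $O(1/T)$ by comparison with the zero predictor. So the total mass of $\zeta$ tends to one, and $\sum_dc_d^2\nu_d^2\to0$.

Translate the period to $[0,L]$. It suffices to show that
$$v_L:=L\operatorname{Var}\int X\,d\zeta=\frac L{2\pi}\int|\hat\zeta(\omega)|^2f(\omega)\,d\omega$$
satisfies $\liminf v_L\ge f(0)$.

**Case (N).** Fix a small $\epsilon>0$ and put $n=\lfloor\epsilon^2L/8\rfloor$. Let $w$ be the probability density proportional to $(\sin y/y)^{2n}$ at $y=\epsilon t/(2n)$. Its Fourier transform is supported in $[-\epsilon,\epsilon]$. If $|t|\ge\epsilon L$ then $|y|\ge4$, so this region has mass at most
$$4^{1-2n}/(\sin1)^{2n}\le4\cdot9^{-n}.$$
Set $h=\mathbf 1_{[-\epsilon L,L+\epsilon L]}*w$. Then $\|h\|_2^2\le(1+2\epsilon)L$, and $|h-1|\le4\cdot9^{-n}$ on $[0,L]$.

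The total variation of $\zeta$ is at most
$$1+\Big(\sum_dc_d^2\nu_d^2\Big)^{1/2}\Big(\sum_d\nu_d^{-2}\Big)^{1/2}\le e^{o(T)}.$$
Hence $\int h\,d\zeta\to1$. Parseval's identity and Cauchy–Schwarz give
$$\Big|\int h\,d\zeta\Big|^2\le\frac{\|h\|_2^2}{2\pi}\int_{-\epsilon}^{\epsilon}|\hat\zeta|^2\le\frac{(1+2\epsilon)\,v_L}{\min_{|\omega|\le\epsilon}f(\omega)} .$$
Let $T\to\infty$ and then $\epsilon\to0$.

**Case (K).** We use a normal-family argument in the spirit of Lubinsky (2008). Pass to a subsequence with $v_L\to v_\infty<\infty$. Put $U_L(z)=\int e^{izt/L}\,d\zeta(t)$, so that
$$\int_{\mathbb R}|U_L(x)|^2f(x/L)\,dx=2\pi v_L,\qquad U_L(0)\to1 .$$
Let $\mathcal P_z$ denote the Poisson integral at $z=x+iy$. The function $U_L$ is bounded in the upper half-plane, so $\log|U_L(z)|\le\mathcal P_z\log|U_L|$ there. Jensen's inequality, with the bound $1/(\pi y)$ on the Poisson kernel, gives
$$|U_L(z)|^2\exp\{\mathcal P_{z/L}\log f\}\le2v_L/y .$$
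By (K) and continuity of $f$ at zero, the exponential tends to $f(0)$ uniformly for bounded $z$. The same estimate holds for $e^{-iz}U_L(z)$ in the lower half-plane.

Thus on every disc, $|U_L(z)|$ is eventually at most a constant times $|y|^{-1/2}$. This bound is area integrable, so the mean-value property makes the family locally bounded. By Montel's theorem, a subsequence of $e^{-iz/2}U_L(z)$ converges to an entire function $U$. It satisfies
$$U(0)=1,\qquad f(0)\,|U(z)|^2\le\frac{2v_\infty e^{|y|}}{|y|},\qquad f(0)\int_{\mathbb R}|U|^2\le2\pi v_\infty ,$$
where the last inequality follows from Fatou's lemma.

Another use of the mean-value property gives $|U(z)|=O(e^{|y|/2})$. By the Paley–Wiener theorem, $U(z)=\int_{-1/2}^{1/2}e^{izt}\gamma(t)\,dt$ for some $\gamma\in L^2$. Therefore
$$1=|U(0)|^2\le\|\gamma\|_2^2=\frac1{2\pi}\int_{\mathbb R}|U|^2\le\frac{v_\infty}{f(0)} .$$
This completes the proof. ∎

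## S2. Remaining Parts of Theorem 4

### The value of a burst

Put $T'=\bar\lambda T/\lambda$ and $x=\sqrt{1+2\lambda}$. On $[0,T']$, the discrepancy $D(t)=2\Lambda([0,t])-2\lambda t$ satisfies $|D|\le\theta$. By (9), the function $w=\kappa_+-x-D$ is absolutely continuous, and
$$w'=-(\kappa_++x)(w+D),\qquad w(0)=1-x .$$
Since $\kappa_++x\ge2$, variation of constants gives $|\kappa_+(t)-x|\le2\theta+xe^{-2t}$. The reflected bound holds for $\kappa_-$. Beyond $T'$, we have $\kappa_-=1$, and $\kappa_+-1$ decays at least as fast as $e^{-2(t-T')}$.

Hence, for fixed $u$, the value $q_\pi(rT,rT+u)$ tends to $p_x(u)$ when $0<r<\bar\lambda/\lambda$, and to zero when $\bar\lambda/\lambda<r<1$. Since $0\le C\{q_\pi(s,s+u)\}\le C(1)e^{-u}$, dominated convergence gives $V_\pi(C)\to\bar\lambda F(\lambda)/\lambda$. The average of all segments converges to $\sqrt\alpha M$ in $L^2$, because $T'\to\infty$ and $N\theta\to\infty$. ∎

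### The factor three

Let $\varphi_u(S)=C\{e^{-u}(1-e^{-S})\}$. Convexity of $C$ gives $\varphi_u''+\varphi_u'\ge0$. Therefore
$$\psi_u(S)=\varphi_u(S)+\int_0^S\varphi_u$$
is a convex nondecreasing majorant of $\varphi_u$ that vanishes at zero. Apply (8) to $\psi_u$, substitute $S=S_u(x)$ in its integral term, and integrate over $u$. This gives $TV_\pi(C)\le\int_{\mathbb R}\tilde F\{\kappa(s)\}\,ds$, where
$$\tilde F(\kappa)=F\Big(\frac{\kappa^2-1}2\Big)+\int_1^\kappa2\int_0^\infty C\{p_x(u)\}\Big(u+\frac1x\Big)du\,dx. \tag{11}$$
The term with $1/x$ contributes at most $\eta x/2$ to the $x$-integrand.

For the term with $u$, we compare each tail of $p_x$ with a full profile of lower rate. Given $t\ge0$, define $x_t\in[1,x]$ by $1-1/x_t=p_x(t)$. Direct calculation gives
$$e^up_x(t+u)=p_x(t)+e^{-xt}\Big(1-\frac1x\Big)\int_0^ue^{-(x-1)r}\,dr,$$
$$e^up_{x_t}(u)=p_x(t)+p_x(t)\int_0^ue^{-(x_t-1)r}\,dr .$$
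Since $p_x(t)\ge e^{-xt}(1-1/x)$ and $x_t\le x$, we have $p_x(t+u)\le p_{x_t}(u)$. Hence
$$2\int_t^\infty C\{p_x(u)\}\,du\le\frac\eta2\big[\{1-p_x(t)\}^{-2}-1\big].$$
Integrate over $t$, using $p_x(t)\le\min(1-1/x,\,e^{-t})$:
$$2\int_0^\infty u\,C\{p_x(u)\}\,du\le\frac\eta2\Big\{(x^2-1)\log\frac x{x-1}+x-1+\log x\Big\}\le\frac{3\eta x}2 .$$
The last step uses $\log\{x/(x-1)\}\le1/(x-1)$ and $\log x\le x$.

The $x$-integrand in (11) is thus at most $2\eta x$, so $\tilde F(\kappa)\le3\eta(\kappa^2-1)/2$. Lemma 2 now gives $V_\pi(C)\le3\eta\bar\lambda$. ∎

### Quadratic labels

Here let $K$ be convolution with $e^{-|u|}$ on $L^2(\mathbb R)$. Its square root is convolution with some $k\in L^2$. Put $k_d=k(\cdot-t_d)$ and
$$\Gamma=\sum_d\theta_d\,k_d\otimes k_d,\qquad\Xi=\Gamma(I+\Gamma)^{-1}.$$
By Gaussian conditioning, $q_\pi$ is the kernel of $K^{1/2}\Xi K^{1/2}$. Since $y^2/(1+y)^2\le y/4$ for $y\ge0$, we have $\Xi^2\preceq\Gamma/4$. Cauchy–Schwarz for the trace, with $f(\omega)=2/(1+\omega^2)$, gives
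$$\iint q_\pi^2\le\operatorname{tr}(K\Xi K\Xi)\le\operatorname{tr}(K\Xi^2K)\le\frac14\operatorname{tr}(K\Gamma K)=\frac{\bar\lambda T}{8\pi}\int f^3=\frac38\,\bar\lambda T .$$
On the other hand, for $C(z)=z^2$,
$$F(\lambda)=1-\frac4{x(1+x)}+\frac1{x^3}.$$
At $x=3/2$ we have $\lambda=5/8$ and $F=31/135$, so $\eta\ge248/675$. The ratio of $3/8$ to this value is $2025/1984$. ∎
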